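# Losing Zeros: Limits of Hole Detection for Bernoulli–Gaussian Signals and Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yoo, Xie, Harms, Bajwa and Calderbank proposed finding a few zeros of $x\in\mathbb C^p$ from $n\ll p$ noisy linear measurements, and left open the case of large sparsity $k$. We determine how large $k$ can be for Bernoulli–Gaussian signals measured by a unit-norm tight frame, at high per-entry signal-to-noise ratio $\gamma$. Once $k\ge(2+\epsilon)n\log\gamma$, no detector finds even one zero appreciably better than a blind guess, whatever the frame, its size or the observation. An example shows that the constant 2 is exact. Under their coherence condition $\mu\le\mu_0/\sqrt{\log p}$, with $\mu_0$ fixed, the limit falls to an absolute constant times $\mu_0n\sqrt{\log\gamma}$. Explicit incoherent frames attain this order when $\log\gamma=O(\sqrt{\log p})$. Both results extend to group-structured signals.

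**Keywords**—Zero-Detection, White-Space Detection, Tight Frames, Coherence, Lower Bounds, FKG Inequality.

## I. Introduction

A spectrum sensor looking for white space need not reconstruct the spectrum. It needs only to name a channel that nobody is using. Yoo et al. [1] formulated this task as the detection of zeros of a $k$-sparse vector from $n$ linear measurements. They gave coherence-based guarantees for two thresholding algorithms, ZD-OST and ZD-GroTh. The guarantees cover $k$ at most of order $n$. Their simulations suggested that zeros remain detectable at much larger $k$, and they left the theory of that regime open.

Known converses say little about it. Sharma and Murthy [2] proved a Fano bound for finding inactive variables with i.i.d. designs, but for one zero it demands only $\log(p/(p-k))$ nats of information. The bounds of Reeves and Gastpar [3] and the random-matrix analysis of Tulino et al. [4] concern errors averaged over the whole vector. They cannot exclude a single well-observed coordinate, which is all a zero detector needs. One could instead reveal the rest of the support and apply Rudelson's sampling theorem [5]. For general tight frames this requires $k$ of order $n\log n$, because below that point some measurements may contain no signal at all. Zeinalkhani and Banihashemi [6] exploit such empty measurements with sparse matrices.

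In this paper we find the largest sparsity at which some tight frame and some detector beat a blind guess by an unbounded factor. The signals are Bernoulli–Gaussian, and the signal-to-noise ratio $\gamma$ tends to infinity. For $k$ active groups of fixed size $r$, where $r=1$ means no group structure, the answers are as follows.

| Tight frames allowed | Threshold for $k/n$ | Precision |
|---|---|---|
| All | $(1+1/r)\log\gamma$ | exact constant |
| $\mu\le\mu_0/\sqrt{\log p}$, $\mu_0$ fixed | $\mu_0\sqrt{(\log\gamma)/r}$ | up to an absolute constant, for $\log\gamma=O(\sqrt{\log p})$ |

Thus the range in [1] can be extended by an unbounded factor, but only by a very slowly growing one.

The lower bounds use the FKG inequality [7] for determinant-weighted Gaussian mixtures. This tool comes from the theory of random surfaces; see Buchholz [8] and Sellke [9]. Comparison with a product measure, as in [9], would lose a power of $\gamma$ here. Our main step is a covariance inequality (Lemma 2) that lets us compensate for halving the noise by adding $O(n)$ active entries. Trading one parameter against another through a differential inequality is an idea of Aizenman and Grimmett [10].

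Sec. II sets up the problem, Sec. III states the results, and Sec. IV gives the extremal matrices. Sec. V concludes, and the proofs are in Appendices A–D.

## II. Problem Formulation and Algorithms

### A. Measurement Models

*1) Non-group-structure model:* We observe $y=Ax+w$, where $A\in\mathbb C^{n\times p}$ has unit-norm columns and $w\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $x$. The entries of $x$ are independent. Each is $\mathcal{CN}(0,1)$ with probability $k/p$ and zero otherwise.

*2) Group-structure model:* More generally, let $p=qr$ and
$$y=\sum_{i\in\mathcal K}A_ix_i+w,\tag{II.1}$$
where $A=[A_1,\dots,A_q]$ and each $A_i\in\mathbb C^{n\times r}$ has orthonormal columns. The active set $\mathcal K$ contains each index independently with probability $\rho=k/q\in(0,1)$. The active $x_i$ are independent $\mathcal{CN}(0,I_r)$ vectors. The first model is the case $r=1$, so we treat both at once.

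We call $A$ *tight* if $AA^H=\alpha I$, and we write
$$\alpha=p/n,\qquad \lambda=\rho\alpha=rk/n,\qquad \gamma=1/\sigma^2 .$$
The Kerdock matrices used in [1] are tight. Some assumption of this kind is necessary. The matrix $I_m\oplus A'$ has the same coherence as $A'$, yet it observes $m$ entries directly however large $k$ is. All logarithms are natural.

### B. Zero detection algorithms

A *detector* is any rule, possibly randomized, that maps $y$ to a nonempty set $\hat{\mathcal E}$ of groups declared to be zero. It may know $A$, $\rho$ and $\sigma$. Our lower bounds apply to all detectors. Our examples use the following randomized block version of the zero-measurement test of [6].

**Algorithm 1: Zero-Detection by Energy Test**

1. Input: $y$, $\sigma$, disjoint sets of measurements (*cells*) $C_1,\dots,C_Q$, and candidate sets $H_1,\dots,H_Q$ of $\theta$ groups each.
2. Accept each cell $c$ independently with probability $\exp(-\|y_{C_c}\|^2/\sigma^2)$.
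3. Output $H_c$ for the first accepted cell, or $H_1$ if no cell is accepted.

## III. Performance Limits and Guarantees

As in [1], we use the false-discovery proportion $\mathsf{FDP}=|\hat{\mathcal E}\cap\mathcal K|/|\hat{\mathcal E}|$. When $|\hat{\mathcal E}|=1$, its mean is the probability of error $\mathrm P_e$. Put $\pi_i(y)=\mathbb P\{i\in\mathcal K\mid y\}$. Conditioning on $y$ shows that every detector satisfies
$$\mathbb E\,\mathsf{FDP}\ \ge\ \mathrm P_e^*\triangleq\mathbb E\min_i\pi_i(y).\tag{III.1}$$
The best detector of one zero attains equality. A blind guess has error $\rho$.

### A. Limits for Arbitrary Tight Matrices

For $\delta>0$, define $\ell=\log(1+r\gamma/\delta)$.

**Theorem 1.** *Let $A$ be tight and $\delta>0$. If*
$$\frac kn\ \ge\ e^{\delta}\left[\frac1\delta+\Big(1+\frac1r\Big)\ell\right],\tag{III.2}$$
*then $\pi_i(y)\ge e^{-\delta}\rho$ for every group $i$ and every $y\in\mathbb C^n$. In particular, $\mathrm P_e^*\ge e^{-\delta}\rho$.*

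**Theorem 2.** *For every $r$, every $\gamma>0$ and every prescribed value of $k/n>0$, there is a tight matrix, of sufficiently large size, for which Algorithm 1 with $\theta=1$ has*
$$\mathrm P_e\ \le\ \rho\left[\frac2\gamma+e^{rk/n}\Big(\frac2\gamma\Big)^{r+1}\right]^r .$$

*Remarks:* Fix $r$, let $k/n=c\,(1+1/r)\log\gamma$ with $c$ constant, and let $\gamma\to\infty$. Theorem 2, together with Theorem 1 for $\delta=(\log\gamma)^{-1/2}$, gives
$$\inf_{A\ \text{tight}}\ \frac{\mathrm P_e^*}{\rho}\ \longrightarrow\ \begin{cases}0,&c<1,\\ 1,&c>1,\end{cases}$$
where the infimum ranges over matrices of all sizes.

The proof of Theorem 1 uses only a lower frame bound. If $AA^H\succeq\alpha'I$, the theorem holds with $k/n$ replaced by $\rho\alpha'/r$. It therefore also applies to nearly tight matrices, such as wide random Bernoulli matrices.

### B. Limits under the Coherence Condition

The worst-case and average group coherences are
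$$\mu=\max_{i\ne j}\|A_i^HA_j\|,\qquad \nu=\frac1{q-1}\max_i\Big\|\sum_{j\ne i}A_i^HA_j\Big\|,$$
where the norm is the spectral norm. For $r=1$ these are the usual coherences.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $A$ be tight with $\mu\le\mu_0/\sqrt{\log p}$, and let $0<\delta\le1$. If*
$$\frac kn\ \ge\ C\left[\mu_0\Big(\frac\ell r\Big)^{1/2}+\Big(\frac\ell r\Big)^{1/3}+\frac{1+\mu_0^2}{\delta}\right],\tag{III.3}$$
*then $\mathrm P_e^*\ge(1-1/p)\,e^{-\delta}\rho$.*

**Theorem 4.** *Fix $r$, $\mu_0>0$ and $\epsilon\in(0,1)$. Let $Q\to\infty$ through the primes, and let $\gamma\to\infty$ with $\log\gamma=O(\sqrt{\log Q})$. For all large $Q$ there is an explicit tight matrix with*
$$p=Q^{1+o(1)},\qquad \mu\le\mu_0/\sqrt{\log p},\qquad \nu=1/(q-1),$$
*for which Algorithm 1 has $\mathbb E\,\mathsf{FDP}\le\rho\,\gamma^{-\epsilon r/4}$ whenever*
$$1\le k/n\le(1-\epsilon)\,\mu_0\sqrt{(\log\gamma)/r}.$$

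*Remarks:* For fixed $r$ and $\mu_0$, take $\delta=(\log\gamma)^{-1/4}$. The first term of (III.3) then dominates, so Theorems 3 and 4 match up to the constant $C$. The range of Theorem 4 includes every $\gamma$ that is a fixed positive power of $\log p$.

Theorem 1 of [1] assumes that every active entry satisfies $|x_i|^2>16\sigma^2\log p$, which Gaussian amplitudes may violate. For $r=1$ and $\gamma=p^2$, however, a violation has probability at most $16k\sigma^2\log p=16\rho(\log p)/p$. Hence, even conditionally on that assumption, Theorem 3 forces $\mathrm P_e\ge(1-o(1))\rho$ for tight matrices when $p\to\infty$, $\mu_0$ is fixed and $k/(n\sqrt{\log p})\to\infty$. This covers the regime $k\approx0.8p$ raised in [1] as soon as $p/n\gg\sqrt{\log p}$. Our constants are too large to decide the $16\times256$ experiment reported there.

## IV. Extremal Measurement Matrices

Both constructions are unions of orthonormal bases $\{a_i\}$. We take $A_i=a_i\otimes I_r$, which preserves tightness and both coherences. Each cell is understood to be tensored with $\mathbb C^r$ as well.

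*Construction 1 (for Theorem 2).* Let $F$ be the $m\times m$ unitary Fourier matrix, and let
$$B=[\,I_m,\dots,I_m,F\,]$$
contain $\alpha-1$ copies of $I_m$. Take the direct sum of $Q$ copies of $B$. Each copy is a cell, and its candidate is its first Fourier column.

For $r=1$, the constant 2 has a simple explanation. When $\lambda>\log\gamma$, a quiet measurement is truly empty only with probability about $\gamma e^{-\lambda}$. The candidate is spread over many quiet measurements, so this fraction of its energy falls on empty ones. It is then visible above the noise as long as $\gamma^2e^{-\lambda}\gg1$.

*Construction 2 (for Theorem 4).* We combine the net bases of Wocjan and Beth [11] with the chirp bases of Wootters and Fields [12]. Let $Q$ be prime, let $m\le Q$ be an odd prime, and let $d\le Q$. Rows are indexed by $(h,c',u)\in\{0,\dots,d-1\}\times\mathbb Z_Q\times\mathbb Z_m$. Columns are indexed by $(t,c,f,b)\in\{0,\dots,m-1\}\times\mathbb Z_Q\times\mathbb Z_d\times\mathbb Z_m$. The entries are
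$$a_{t,c,f,b}(h,c',u)=\frac{\mathbf 1\{c'=c+th\}}{\sqrt{dm}}\exp\left[2\pi\mathrm i\left(\frac{fh}d+\frac{tu^2+bu+t}m\right)\right].$$

For each $t$ the columns form an orthonormal basis, so $\alpha=m$ and $q=dQm^2$. Lines of different slopes $t$ meet at no more than one value of $h$, and a quadratic Gauss sum has modulus $\sqrt m$. Therefore
$$\mu\le\frac1{d\sqrt m}.\tag{IV.1}$$
Summing the columns over $f$ and $b$ leaves only the rows with $h=u=0$, and summing over $t$ then gives zero. Thus $\sum_ja_j=0$ and $\nu=1/(q-1)$.

Cell $c$ consists of the rows $(0,c,\cdot)$. It meets exactly the $dm^2$ columns with second index $c$, and these form $H_c$.

## V. Conclusion

For Bernoulli–Gaussian signals at high signal-to-noise ratio, the best tight frame can find a zero up to $k\approx2n\log\gamma$. Beyond that point every detector is essentially guessing. The coherence condition of [1] lowers the limit to order $\mu_0n\sqrt{\log\gamma}$, and this order is attained when $\log\gamma=O(\sqrt{\log p})$.

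We have not found the best constant in Theorem 3, and we do not claim that its cube-root term is necessary. That term matters when $\mu_0\to0$, as it does for Kerdock matrices. Fixed-modulus amplitudes and adaptive measurements are not covered.

## Appendix A: Proof of Theorem 1

We use a slightly more general model, which Appendix C will need. Groups are indexed by a set $J$, and group $i$ is active independently with probability $\rho_i\in[0,1)$. The noise has covariance $\Sigma\succ0$, and tightness is not assumed. Let $P(S)$ be the prior probability of the active set $S$, and put
$$M_S=\sum_{i\in S}A_iA_i^H,\qquad U_i(z)=\|A_i^Hz\|^2\quad(z\in\mathbb C^n).$$
Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for expectation and covariance under the density proportional to
$$e^{-z^H\Sigma z}\prod_{i\in J}\big(1-\rho_i+\rho_ie^{-U_i(z)}\big).\tag{A.1}$$
Expanding the product shows that this is a Gaussian mixture. One draws $S$ from
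$$\omega_\Sigma(S)\propto P(S)/\det(\Sigma+M_S)$$
and then draws $z\sim\mathcal{CN}(0,(\Sigma+M_S)^{-1})$.

For $M,N\succeq0$, the ratio
$$\frac{\det(\Sigma+M+N)}{\det(\Sigma+M)}=\det\big(I+N^{1/2}(\Sigma+M)^{-1}N^{1/2}\big)\tag{A.2}$$
is nonincreasing in $M$. Taking $N=M_{S'\setminus S}$ gives
$$\omega_\Sigma(S\cup S')\,\omega_\Sigma(S\cap S')\ge\omega_\Sigma(S)\,\omega_\Sigma(S').$$
The FKG inequality [7] states that, under a law with this property, any two nondecreasing functions of $S$ have nonnegative covariance. Part (b) below is a variant of the argument in [9, Theorem 2.7].

**Lemma 1.**

*(a) For all $y$, we have $\pi_i(y)\ge\rho_i\,e^{-\langle U_i\rangle}$.*

*(b) Let $\langle(1+U_j)|\varphi|\rangle<\infty$. If $\Phi(R)=\mathbb E_{z\sim\mathcal{CN}(0,R)}\varphi(z)$ is nondecreasing on $0\prec R\preceq\Sigma^{-1}$, then $\operatorname{Cov}(U_j,\varphi)\ge0$. This applies in particular to bounded nondecreasing functions of $U_i$.*

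*Proof.* (a) The posterior of $S$ is proportional to $\omega_\Sigma(S)\exp(-y^H(\Sigma+M_S)^{-1}y)$. The exponential is nondecreasing in $S$. By FKG and Jensen's inequality,
$$\pi_i(y)\ge\omega_\Sigma\{i\in S\}=\left\langle\frac{\rho_ie^{-U_i}}{1-\rho_i+\rho_ie^{-U_i}}\right\rangle\ge\rho_ie^{-\langle U_i\rangle}.$$

(b) Let $\Sigma'=\Sigma+tA_jA_j^H$ with $t>0$. By (A.2), the ratio $\omega_{\Sigma'}/\omega_\Sigma$ is nondecreasing in $S$. The function $\Phi((\Sigma+M_S)^{-1})$ is nonincreasing in $S$. Monotonicity of $\Phi$ and then FKG give
$$\frac{\langle\varphi e^{-tU_j}\rangle}{\langle e^{-tU_j}\rangle}=\mathbb E_{\omega_{\Sigma'}}\Phi\big((\Sigma'+M_S)^{-1}\big)\le\mathbb E_{\omega_{\Sigma'}}\Phi\big((\Sigma+M_S)^{-1}\big)\le\langle\varphi\rangle .$$
The right derivative of the left side at $t=0$ is $-\operatorname{Cov}(U_j,\varphi)$, which proves the inequality.

For the last claim, note that under $\mathcal{CN}(0,R)$ the variable $U_i$ is a weighted sum of independent standard exponentials. The weights are the eigenvalues of $A_i^HRA_i$, and these are nondecreasing in $R$. ∎

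In particular, $c_{ji}\triangleq\operatorname{Cov}(U_j,1-e^{-U_i})\ge0$.

**Lemma 2.** *Let $X_i=A_i^H\Sigma^{-1}A_i$ and $\kappa\ge1+\operatorname{tr}X_i+\|X_i\|$. Then*
$$\operatorname{Cov}(U_j,U_i)\le\kappa\,e^{\langle U_i\rangle}c_{ji}.$$

*Proof.* Let $\langle f\rangle_+=\langle fe^{-U_i}\rangle/\langle e^{-U_i}\rangle$. This is the measure (A.1) with $\Sigma$ replaced by $\Sigma_+=\Sigma+A_iA_i^H$. We will apply Lemma 1(b) to it with
$$\varphi=(\kappa-U_i)e^{U_i}.$$
The integrability condition holds because (A.1) has all moments.

Let $0\prec R\preceq\Sigma_+^{-1}$ and $Y=A_i^HRA_i$. Then $Y\preceq A_i^H\Sigma_+^{-1}A_i=I-(I+X_i)^{-1}$. So $X=(I-Y)^{-1}-I$ satisfies $0\preceq X\preceq X_i$ and is nondecreasing in $R$. Under $\mathcal{CN}(0,R)$ we have $\mathbb Ee^{tU_i}=\det(I-tY)^{-1}$. Its value and derivative at $t=1$ give
$$\Phi(R)=\det(I+X)\,(\kappa-\operatorname{tr}X).$$
The gradient of this expression in $X$ is
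$$\det(I+X)\big[(\kappa-\operatorname{tr}X)(I+X)^{-1}-I\big].$$
It is positive semidefinite on $0\preceq X\preceq X_i$, because there $\kappa-\operatorname{tr}X\ge1+\|X\|$. Thus $\Phi$ is nondecreasing.

Lemma 1(b) now gives $\langle(U_j-\langle U_j\rangle_+)\varphi\rangle_+\ge0$, which is equivalent to
$$\big\langle(U_j-\langle U_j\rangle_+)(\kappa-U_i)\big\rangle\ge0.$$
Put $\Delta=\langle U_j\rangle-\langle U_j\rangle_+=c_{ji}/\langle e^{-U_i}\rangle\ge0$. The last display reads $\operatorname{Cov}(U_j,U_i)\le(\kappa-\langle U_i\rangle)\Delta$. Jensen's inequality gives $\Delta\le e^{\langle U_i\rangle}c_{ji}$, and the lemma follows. ∎

**Lemma 3.** *Let $X_i(s)=A_i^H(\Sigma+sM_J)^{-1}A_i$. Suppose that $s_0>0$ and a continuous function $\kappa$ on $[0,s_0]$ satisfy, for all $i\in J$,*
$$\operatorname{tr}X_i(s_0)\le\delta,\qquad\kappa(s)\ge1+\operatorname{tr}X_i(s)+\|X_i(s)\|,\qquad\rho_i\ge e^\delta\int_0^{s_0}\kappa .$$
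*Then $\pi_i(y)\ge e^{-\delta}\rho_i$ for all $i\in J$ and all $y$.*

*Proof.* For $0\le t\le s_0$ put $s=s_0-t$. Consider (A.1) with covariance $\Sigma+sM_J$ and with every activity probability equal to $\varrho(t)=e^\delta\int_s^{s_0}\kappa<1$. Let $G_j(t)=\langle U_j\rangle$. At $t=0$ the measure is Gaussian, so $G_j(0)=\operatorname{tr}X_j(s_0)\le\delta$.

With $W_i=1-e^{-U_i}$, differentiation gives
$$G_j'=\sum_{i\in J}\left[\operatorname{Cov}(U_j,U_i)-e^\delta\kappa(s)\operatorname{Cov}\Big(U_j,\frac{W_i}{1-\varrho W_i}\Big)\right].$$
The function $W_i/(1-\varrho W_i)-W_i$ is bounded and nondecreasing in $U_i$. By Lemma 1(b), the second covariance is therefore at least $c_{ji}$. Applying Lemma 2 to the first covariance yields
$$G_j'\le\kappa(s)\sum_{i\in J}c_{ji}\big(e^{G_i}-e^\delta\big).$$

Let $D(t)=\max_j(G_j(t)-\delta)_+$. The $c_{ji}$ are nonnegative, and all quantities are continuous on $[0,s_0]$. Hence $G_j'\le KD$ for some finite $K$, and so $D(t)\le K\int_0^tD$. Gronwall's inequality gives $D\equiv0$.

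At $t=s_0$ the covariance is $\Sigma$. Now raise the activity probabilities, one at a time, from $\varrho(s_0)$ to $\rho_i$. When the $i$th probability equals $\varrho$, the derivative of $\langle U_j\rangle$ with respect to it is $-\operatorname{Cov}(U_j,W_i/(1-\varrho W_i))\le0$. So $\langle U_j\rangle\le\delta$ in the given model, and Lemma 1(a) applies. ∎

To prove Theorem 1, take $\Sigma=\sigma^2I$, $s_0=r/(\delta\alpha)$ and $\kappa(s)=1+(r+1)/(\sigma^2+\alpha s)$. Since $X_i(s)\preceq(\sigma^2+\alpha s)^{-1}I_r$, the first two conditions of Lemma 3 hold. Also
$$\alpha\int_0^{s_0}\kappa=\frac r\delta+(r+1)\ell .$$
Because $\rho\alpha=rk/n$, the third condition is exactly (III.2). ∎

## Appendix B: Proof of Theorem 2

We begin with a fact that holds for both constructions. Different cells meet disjoint sets of groups through identical submatrices, so the cells are independent and identically distributed. Let $b_j$ be the restrictions of the vectors $a_j$ to one cell, and let $S$ be the set of active groups meeting it. A Gaussian integral gives
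$$\mathbb P\{\text{accept}\mid S\}=\det\Big(2I+\gamma\sum_{j\in S}b_jb_j^H\Big)^{-r}.\tag{B.1}$$
If some cell is accepted, the active set of the first accepted cell has the law of $S$ given acceptance.

Use Construction 1 with $\rho=\lambda/\alpha$, and let $a$ be the candidate. Fix $m$ and let $\alpha\to\infty$. With probability tending to one, no Fourier column of the cell is active. The numbers $N_1,\dots,N_m$ of active copies of the coordinate vectors converge to independent Poisson$(\lambda)$ variables. By (B.1), bounded convergence and the matrix determinant lemma,
$$\frac{\mathbb P\{a\text{ active}\mid\text{accept}\}}{\rho}\ \longrightarrow\ \mathbb E^*\left(1+\frac1m\sum_{j=1}^m\frac{\gamma}{2+\gamma N_j}\right)^{-r}.$$
Under $\mathbb P^*$ the $N_j$ are i.i.d., with $\mathbb P^*\{N_j=l\}\propto(2+\gamma l)^{-r}\lambda^l/l!$.

As $m\to\infty$, the law of large numbers shows that the right side tends to $(1+g)^{-r}$, where
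$$g=\mathbb E^*\frac\gamma{2+\gamma N_1}\ \ge\ \frac\gamma2\,\mathbb P^*\{N_1=0\}\ \ge\ \frac{\gamma/2}{1+e^\lambda(2/\gamma)^r}.$$
Since $(1+g)^{-r}<g^{-r}$, we can choose $m$ and then $\alpha$ so that the conditional error is strictly below the claimed bound. Finally, choose $Q$ so large that the probability of accepting no cell is smaller than the remaining margin. ∎

## Appendix C: Proof of Theorem 3

We reveal part of the active set and treat its contribution as noise. Incoherence ensures that this noise masks almost all of every column, which reduces $\kappa$ in Lemma 3.

Taking $C\ge8$, we have $\alpha\ge\lambda\ge k/n\ge8$. Put $\tau=\rho/4$ and $\Lambda=\tau(\alpha-1)$, so that $1\le\lambda/8\le\Lambda\le\lambda/4$. Let $T_1$ and $T_2$ be independent random sets, each containing every group independently with probability $\tau$. Let $T=T_1\cup T_2$.

**Lemma 4.** *Let $h=C_1(r/\lambda^2+\mu_0^2/\lambda)$ for a suitable absolute constant $C_1$. With probability at least $1-1/p$, for every column $a$ of $A$, every group $i$ and every $\eta>0$,*
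$$a^H\big(\eta I+\tfrac12M_{T\setminus\{i\}}\big)^{-1}a\le h\Big(\frac{2k}n+\frac1\eta\Big).\tag{C.1}$$

*Proof.* Fix a column $a$ of $A_g$, put $\beta=2\mu/\Lambda$, and define
$$F(V)=\min_{\|e_j\|\le\beta}\Big(\Big\|a-\sum_{j\in V}A_je_j\Big\|^2+\frac nk\sum_{j\in V}\|e_j\|^2\Big)^{1/2}.$$

*Step 1: the mean.* We use two rounds of Gross's golfing scheme [13]. Set $c_g=0$ and $c_j=A_j^Ha/\Lambda$ for $j\ne g$. Then $\|c_j\|\le\mu/\Lambda$. Tightness gives $\tau\sum_jA_jc_j=a$ and $\tau\sum_j\|c_j\|^2=1/\Lambda$. Hence the residual
$$u=a-\sum_{j\in T_1}A_jc_j=\sum_j(\tau-\mathbf 1_{j\in T_1})A_jc_j$$
satisfies $\mathbb E\|u\|^2\le1/\Lambda$.

For each group $l$, the vector $A_l^Hu$ is a sum of independent centered vectors $Y_j$ with $\|Y_j\|\le\mu/\Lambda$. Its second moment $v_l$ satisfies
$$v_l\le\frac{\tau\mu^2}{\Lambda^2}\sum_j\|A_l^HA_j\|_F^2=\frac{\tau\alpha r\mu^2}{\Lambda^2}\le\frac{2r\mu^2}\Lambda,\qquad\sum_lv_l=\alpha\,\mathbb E\|u\|^2\le\frac\alpha\Lambda .$$
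Expanding the fourth power gives $\mathbb E\|A_l^Hu\|^4\le3v_l^2+\sum_j\mathbb E\|Y_j\|^4\le7r\mu^2v_l/\Lambda$. Therefore
$$\sum_l\mathbb E\|A_l^Hu\|^4\le7r\mu^2\alpha/\Lambda^2.\tag{C.2}$$

Call $l$ *large* if $\|A_l^Hu\|>\mu$. Set $d_l=0$ for large $l$ and $d_l=A_l^Hu/(\tau\alpha)$ otherwise. Let $u'=u-\sum_{l\in T_2}A_ld_l$. Given $T_1$, the mean of $u'$ is $\alpha^{-1}\sum_{l\text{ large}}A_lA_l^Hu$. Since $\|A\|^2=\alpha$, its squared norm is at most
$$\frac1\alpha\sum_{l\text{ large}}\|A_l^Hu\|^2\le\frac1{\alpha\mu^2}\sum_l\|A_l^Hu\|^4 .$$
The conditional variance of $u'$ is at most $\tau\sum_l\|d_l\|^2\le\|u\|^2/\Lambda$. With (C.2), this gives $\mathbb E\|u'\|^2\le8r/\Lambda^2$.

The coefficients $e_j=\mathbf 1_{j\in T_1}c_j+\mathbf 1_{j\in T_2}d_j$ satisfy $\|e_j\|\le\beta$ and $\mathbb E\sum_j\|e_j\|^2\le4/\Lambda$. As $n/k=r/\lambda\le r/(4\Lambda)$, we obtain $\mathbb EF(T)^2\le9r/\Lambda^2$.

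*Step 2: concentration.* We use [14, Corollary 3]. Let $Z$ be a function of independent variables, and let $Z^{(j)}$ be its value after the $j$th variable is resampled. Suppose that $\sum_j\mathbb E'(Z-Z^{(j)})_+^2\le b$ always, where $\mathbb E'$ averages over the resampling. Then $\mathbb P\{Z>\mathbb EZ+t\}\le e^{-t^2/(4b)}$ for $t>0$.

The quantity $F(V)$ is the distance from $(a,0)$ to a compact convex set. By duality,
$$F(V)=\max_{\|\xi\|^2+\sum_j\|\zeta_j\|^2\le1}\Big[\operatorname{Re}\xi^Ha-\sum_{j\in V}f_j\Big],\qquad f_j=\beta\big\|A_j^H\xi+\sqrt{n/k}\,\zeta_j\big\|.$$
Here $f_j\le\sqrt2\beta$ and $\sum_jf_j^2\le\beta^2(\alpha+1)$.

Resampling can lower $F(T)$ only by inserting $j$, which has probability at most $2\tau$. The decrease is then at most $f_j$, evaluated at a maximizer for $T$. Since $2\tau\beta^2(\alpha+1)\le16\mu^2/\Lambda$, we may take $b=16\mu^2/\Lambda$. Thus
$$F(T)\le3\sqrt r/\Lambda+12\mu_0/\sqrt\Lambda$$
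except with probability $p^{-2}$. Take a union bound over the $p$ columns. Deleting one index raises $F$ by at most $\sqrt2\beta\le3/\Lambda$. So, with probability at least $1-1/p$, we have $F(T\setminus\{i\})^2\le h$ for all $a$ and $i$.

*Step 3: conclusion.* The minimum-norm formula gives
$$a^H(\eta I+\tfrac12M_V)^{-1}a=\min_e\Big[\frac1\eta\Big\|a-\sum_{j\in V}A_je_j\Big\|^2+2\sum_{j\in V}\|e_j\|^2\Big].$$
Substituting the minimizer for $F(V)$, with $V=T\setminus\{i\}$, proves (C.1). ∎

Let $\mathcal G$ be the event of Lemma 4. Each group lies in $T$ with probability at most $\rho/2$. We may therefore write $\mathcal K=T\cup T'$, where $T'$ is an independent Bernoulli set with inclusion probability $\rho'\ge\rho/2$.

Fix $i$ and condition on $T\setminus\{i\}=V$. The conditional model is that of Appendix A, with $J=V^c$ and $\Sigma=\sigma^2I+M_V$. Group $i$ has activity probability $\rho$, and the other groups in $J$ have $\rho'$. Let $s_0=r/(\delta\alpha)$, which is at most $1/2$ by (III.3). For $s\le s_0$,
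$$\Sigma+sM_J=(\sigma^2+\alpha s)I+(1-s)M_V\succeq(\sigma^2+\alpha s)I+\tfrac12M_V .$$
Hence $\operatorname{tr}X_j(s_0)\le\delta$ for all $j\in J$. If (C.1) holds for this $V$, then, since $\|X_j\|\le\operatorname{tr}X_j$, we may take
$$\kappa(s)=1+2rh\Big(\frac{2k}n+\frac1{\sigma^2+\alpha s}\Big).$$

It remains to check that $\rho/2\ge e^\delta\int_0^{s_0}\kappa$. Using $rh=C_1[(n/k)^2+\mu_0^2n/k]$, this becomes
$$\frac kn\ge2e^\delta\left[\frac{1+4C_1(n/k+\mu_0^2)}\delta+\frac{2C_1\ell}r\Big(\frac{n^2}{k^2}+\frac{\mu_0^2n}k\Big)\right].$$
This follows from (III.3) when $C$ is large enough.

Lemma 3 now gives $\mathbb P\{i\in\mathcal K\mid y,T\setminus\{i\}\}\ge e^{-\delta}\rho\,\mathbf 1_{\mathcal G}$. Averaging given $y$ yields $\pi_i(y)\ge e^{-\delta}\rho\,\mathbb P\{\mathcal G\mid y\}$. The right side does not depend on $i$. Taking the minimum over $i$ and then the expectation proves the theorem. ∎

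## Appendix D: Proof of Theorem 4

Use Construction 2 with
$$d=\left\lceil(1+\epsilon/2)\frac{\sqrt{r\log\gamma}}{\mu_0}\right\rceil,\qquad m\sim\frac{\log Q}{r\log\gamma}.$$
The last ratio tends to infinity, so the prime number theorem supplies such a prime $m$. Then $p=rdQm^2=Q^{1+o(1)}$, and (IV.1) gives $\mu\le\mu_0/\sqrt{\log p}$ for large $Q$. Uniformly over the stated range of $k$, for large $Q$,
$$\lambda\ge1,\qquad\lambda d\le(1-\epsilon/2)\,r\log\gamma,\qquad\rho=\lambda/m=o(1).\tag{D.1}$$

The columns meeting a cell restrict to the vectors $d^{-1/2}g_{t,b}$, each repeated $d$ times. For each $t$, the vectors $\{g_{t,b}\}_b$ form an orthonormal basis of $\mathbb C^m$. Put $\gamma'=\gamma/(2d)$, and let $Z\in\mathbb C^{m\times r}$ have i.i.d. $\mathcal{CN}(0,1)$ entries. By (B.1), the acceptance probability is $2^{-rm}W(S)$, where
$$W(S)=\det\Big(I+\gamma'\sum_{j\in S}g_jg_j^H\Big)^{-r}=\mathbb E_Z\exp\Big(-\gamma'\sum_{j\in S}\|g_j^HZ\|^2\Big).$$

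Let $e^s=1+\epsilon/4$ and $\psi(\zeta)=1-\rho+\rho e^{s-\gamma'\|\zeta\|^2}$. For fixed $t$, the vectors $g_{t,b}^HZ$ are independent standard Gaussians. Hölder's inequality over the $m$ values of $t$ therefore gives
$$\mathbb E\big[e^{s|S|}W(S)\big]=\mathbb E_Z\prod_{t,b}\psi(g_{t,b}^HZ)^d\le\big(\mathbb E\,\psi(\zeta)^{dm}\big)^m,\qquad\zeta\sim\mathcal{CN}(0,I_r).$$
With $N\sim\mathrm{Bin}(dm,\rho)$, separating the term $N=0$ gives
$$\mathbb E\,\psi(\zeta)^{dm}=\mathbb E\frac{e^{sN}}{(1+\gamma'N)^r}\le(1-\rho)^{dm}(1+\chi),\qquad\chi=(\gamma')^{-r}\exp\frac{\lambda de^s}{1-\rho}.$$
We have $d=\gamma^{o(1)}$ and $(1-\epsilon/2)(1+\epsilon/4)<1-\epsilon/4$. So (D.1) gives $\chi\le\gamma^{-\epsilon r/4}$ for large $Q$.

Since $\mathbb EW(S)\ge\mathbb P\{S=\emptyset\}=(1-\rho)^{dm^2}$, it follows that $\mathbb E[e^{s|S|}\mid\text{accept}]\le(1+\chi)^m$. By Jensen's inequality and $d\to\infty$,
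$$\mathbb E\left[\frac{|S|}{dm^2}\,\Big|\,\text{accept}\right]\le\frac{\chi}{sdm}=\frac{\rho\chi}{s\lambda d}\le\frac12\,\rho\,\gamma^{-\epsilon r/4}.\tag{D.2}$$

Finally, $rm=o(\log Q)$. By (D.1), each cell is accepted with probability at least
$$2^{-rm}(1-\rho)^{dm^2}\ge\exp\Big(-rm-\frac{\lambda dm}{1-\rho}\Big)\ge Q^{-1+\epsilon/3}.$$
The probability that no cell is accepted is therefore at most $\exp(-Q^{\epsilon/3})$. Because $\rho\ge1/m$ and $\gamma=Q^{o(1)}$, this is eventually less than $\frac12\rho\,\gamma^{-\epsilon r/4}$. Adding it to (D.2) completes the proof. ∎
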